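# Approximate Aggregation with Expensive Predicates and an Exactly Known Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation queries whose predicates require an expensive oracle are commonly answered by sampling, with a cheap proxy model deciding where to sample. At any finite cost, the distribution of the resulting error depends on the unknown data and on the proxy. The reported error bars are therefore asymptotic or conservative.

We show that, for bounded statistics, the error distribution can be fixed in advance. Given independent samples from any distribution on $[0,1]$ with unknown mean $\mu$ and variance $\sigma^2$, and any $\varepsilon,\delta\in(0,1]$, our stopping rule returns an answer distributed *exactly* as $\mu+\varepsilon\xi$. Here $\xi$ has an explicit law within total variation distance $\delta$ of the standard normal. The expected number of samples is at most $\sigma^2/\varepsilon^2+O(\sqrt{\ln(e/\delta)}/\varepsilon)$. On every input distribution, the first term is necessary up to a factor $1+O(\delta)$. The second is necessary up to a constant when $\varepsilon$ and $\delta$ are small and $\ln(1/\delta)\le\varepsilon^{-2}$.

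We use this rule to build KELP, an algorithm for `AVG`, `SUM`, and `COUNT` queries with expensive predicates. KELP has the same error distribution for every dataset and proxy. To first order, its expected cost is that of optimal stratified sampling with the best of several candidate proxies.

## 1 Introduction

Many queries over text, images, and video filter records with a large model or a human labeler. For example, a product team may ask how much is refunded on support tickets that report a safety defect:

```sql
SELECT AVG(refund_fraction) FROM tickets
WHERE reports_safety_defect(text)
```

Labeling every ticket is too costly, so the query is answered from a sample. Kang et al. [1] introduced ABae for such queries. It stratifies the records by a cheap proxy score, learns an allocation from a pilot sample, and attaches a bootstrap confidence interval (CI) to its answer.

The aim behind this design is that a bad proxy should cost only efficiency. Unfortunately, the normal and bootstrap approximations behind such CIs hold only in the limit, and their accuracy depends on the proxy. A few matches hidden in a lightly sampled stratum can leave the error skewed and the estimated variance far too small. Concentration inequalities restore validity, but they only bound the error. Kang et al. leave open both finite-sample guarantees with exact constants and the value of sequential sampling.

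We ask for the strongest form of independence from the proxy: *the answer should be the true value plus noise from a known distribution*. Such an answer has exact CIs at every level, and any later analysis can treat it as a measurement with known noise. Stein [2] achieved this for normal data, and Huber [3] for the relative error of a coin's bias. Neither method can exploit a proxy, which works by reducing the variance of a distribution of unknown shape.

We show that this guarantee is achievable for all bounded data, at a lower-order additional cost. Our main tool is a stopping rule, TopUp. For values in $[0,1]$, it produces a prescribed error law within total variation distance $\delta$ of $N(0,\varepsilon^2)$ using at most

$$\frac{\sigma^2}{\varepsilon^2}+C\,\frac{\sqrt{\ln(e/\delta)}}{\varepsilon}$$

samples in expectation. The first term, with coefficient one, is the sample size required if the data were normal with known variance. The constant $C$ is absolute, and the data may be discrete or arbitrarily skewed.

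We then build KELP (**K**nown **E**rror **L**aw with **P**roxies), which must address three challenges.

First, stopping when the estimated variance is small distorts the distribution of the answer. TopUp removes the distortion by comparing each sample with its leave-one-out subsamples.

Second, an `AVG` query is a ratio, and the usual ratio estimate is biased. KELP constructs estimates that are unbiased, bounded, and nearly as efficient.

Third, the best proxy and allocation are unknown. KELP learns both from a pilot whose mistakes affect only the cost.

Our contributions, for bounded statistics sampled with replacement, are:

1. A stopping rule with an exactly prescribed, nearly normal error distribution, in any fixed dimension (Theorem 1).
2. An algorithm with the same guarantee for queries with expensive predicates, and a finite-sample bound on its expected cost against the best proxy and allocation (Theorem 2).
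3. Per-instance lower bounds for a scalar answer and a single stratification (Proposition 1). They show that no sequential algorithm with a fixed error law improves the leading cost, and that the dependence on $\delta$ is necessary in the range stated in the abstract.

## 2 Overview and Query Semantics

### 2.1 Overview

**Target setting.** One oracle call on a record $x$ reveals a predicate $O(x)\in\{0,1\}$ and a statistic $f(x)\in[0,1]$. Records are drawn with replacement, and cost is the expected number of calls. We assume exact real arithmetic and access to uniform random numbers.

**Proxies.** We are given $M\ge1$ candidate stratifications with at most $K$ strata each, for example the quantile buckets of $M$ proxy scores. We assume nothing about their quality.

### 2.2 Query Semantics

The user supplies a precision $\varepsilon\in(0,1]$ and a tolerance $\delta\in(0,1]$. For an answer in $\mathbb R^d$, let

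$$\xi=G+\chi H .$$

Here $G$ is standard normal in $\mathbb R^d$, $H$ has independent standard logistic coordinates, $\chi$ is Bernoulli$(\delta)$, and the three are independent. The law of $\xi$ is symmetric, has covariance $(1+\pi^2\delta/3)I$, and is within total variation distance $\delta$ of $N(0,I)$.

We require the answer $Y$ to have exactly the law of $\mu+\varepsilon\xi$, where $\mu$ is the result of exhaustive execution. Probabilities are over the randomness of the query procedure.

### 2.3 Query Formalism

For a uniformly random record, let $p=\Pr(O=1)>0$ and $\mu=\mathbb E[f\mid O=1]$. `SUM` and `COUNT`, divided by the dataset size, are the special case in which every record matches and the statistic is $Of$ or $O$.

Fix a stratification. Stratum $\mathcal S_k$ holds a known fraction $w_k$ of the records. Its positive rate is $p_k$, and its matches have mean $\mu_k$ and variance $\sigma_k^2$. Define

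$$\tau_k^2=\operatorname{Var}\big(O(f-\mu)\mid \mathcal S_k\big)=p_k\sigma_k^2+p_k(1-p_k)(\mu_k-\mu)^2,\qquad \sigma_*=\min\ \frac1p\sum_k w_k\tau_k ,$$

where the minimum is over the candidate stratifications. Then $\sigma_*^2/N$ is the asymptotic variance of the stratified ratio estimate under the best allocation of $N$ calls. For equal strata and equal $\mu_k$, this is the benchmark of [1, Proposition 2]. The second term of $\tau_k^2$ accounts for not knowing $p_k$.

## 3 Algorithm Description and Query Processing

We first describe TopUp, which estimates a plain mean. We then describe KELP and its extensions.

| Symbol | Description |
|---|---|
| $\varepsilon,\ \delta$ | Precision and tolerance |
| $\Lambda$ | $\sqrt{\ln(e/\delta)}$, which is at least 1 |
| $R$ | Known bound on the diameter of the support |
| $\Sigma,\ \sigma^2$ | Covariance of one sample, and its operator norm $\lVert\Sigma\rVert$ |
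| $h(S,\cdot)$ | Density of $S^{1/2}G+\chi H$ |
| $D$ | A large constant that depends only on $d$ |

**Table 1: Notation for TopUp.**

### 3.1 TopUp

**Overview.** TopUp receives i.i.d. vectors $Z_1,Z_2,\ldots$ with mean $\mu$. We divide the data and $R$ by $\varepsilon$, so that $\varepsilon=1$. If the sample mean has estimated covariance $V$, then adding normal noise of covariance $I-V$ gives roughly the right error law. TopUp adds slightly less noise and withholds a small amount of probability. It uses the withheld probability at later steps to correct the approximation.

**Formal description.** Given a starting size $n_0\ge 8D^2\Lambda R$, set

$$s_0=\frac{D^2\Lambda R}{n_0}\le\frac18,\qquad \beta_n=\frac{D\Lambda R}{n},\qquad \rho=D\Lambda^2s_0^{-3/2}.$$

For a sample of size $n\ge n_0$ with mean $\bar Z$, let

$$V=\frac1{n(n-1)}\sum_{i=1}^n(Z_i-\bar Z)(Z_i-\bar Z)^\top,\qquad v=\|V\|,\qquad t=\max(1-v,s_0).$$

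Let $\tilde V=V$ if $v\le1-s_0$, and $\tilde V=(1-s_0)V/v$ otherwise. Define

$$
\begin{aligned}
S&=I-\tilde V-\beta_n(1-t^{1/4})I,\\
A&=32d^2\beta_n(t^{-3/4}-1)+\rho\,(v-1+2s_0)_+,\\
L_n(y)&=e^{-A}\,h(S,y-\bar Z).
\end{aligned}\tag{1}
$$

We have $S\preceq I$. Since $\beta_n\le s_0/D$, the smallest eigenvalue of $S$ lies in $[t/2,t]$. Thus $L_n$ is a nonnegative function of total mass $|L_n|=e^{-A}\le1$, and it does not depend on the order of the sample.

Let $J_{n_0}=0$. For $n>n_0$, let $J_n$ be the average of $L_{n-1}$ over the $n$ subsamples that omit one point. We prove in Lemma 2 that $J_n\le L_n$ always, so the following procedure is well defined.

> **Algorithm 1: TopUp** (scaled so that $\varepsilon=1$)
>
> 1. Draw $\lceil R\rceil+1$ samples. Let $\hat\sigma^2$ be the operator norm of their unbiased sample covariance, and discard them.
> 2. Set $n_0=\lceil\hat\sigma^2/2+8D^2\Lambda R\rceil$ and draw $Z_1,\ldots,Z_{n_0-1}$.
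> 3. For $n=n_0,n_0+1,\ldots$, draw $Z_n$. With probability $(|L_n|-|J_n|)/(1-|J_n|)$, where $0/0=0$, stop and return a draw from the density proportional to $L_n-J_n$.

**Confidence intervals.** For $d=1$, let $q_\alpha$ solve $\Pr(|\xi|>q_\alpha)=\alpha$. The interval $Y\pm\varepsilon q_\alpha$ has coverage exactly $1-\alpha$. If $\delta<\alpha$, then $q_\alpha$ is at most the two-sided normal critical value at level $\alpha-\delta$.

### 3.2 KELP with a Single Predicate

**Batches.** Fix a stratification and counts $n_k\ge1$. A *batch* draws $n_k$ records $x_{k,i}$ from each stratum $k$. Its weight and value are

$$B=\sum_k\frac{w_k}{n_k}\sum_iO(x_{k,i}),\qquad F=\frac1B\sum_k\frac{w_k}{n_k}\sum_iO(x_{k,i})f(x_{k,i}),$$

with $F=0$ if $B=0$. Both lie in $[0,1]$.

**Windows.** The value $F$ is biased. A *window* of length $U\ge1$ removes the bias as follows.

1. Draw batches, accepting each with probability $B$, until one is accepted. Call it batch 0.
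2. Give batch 0 the interval $[0,\eta B_0)$, where $\eta$ is uniform on $[0,1]$.
3. Append fresh batches $1,2,\ldots$, giving batch $j$ an interval of length $B_j$, until the point $U$ is covered.
4. Return the average $Z$, over $u\in[0,U]$, of the value of the batch that covers $u$.

**Formal description.** KELP has two stages and one further parameter, $\gamma\in(0,1]$. Stage 1 estimates $w_k\tau_k$ for all candidate stratifications from one shared sample.

> **Algorithm 2: KELP**
>
> *Stage 1: select a proxy and an allocation.*
> 1. Set $\mathcal L=\ln(eMK)$ and $r=\lceil2K\sqrt{\mathcal L}/\varepsilon\rceil$. Draw uniform records until $r$ of them match. Let $N_1$ be the number of draws, $\hat\mu$ the mean of $f$ over the matches, and $\hat g=O(f-\hat\mu)$.
> 2. Draw $N_1$ fresh pairs $(x,x')$ of independent uniform records. For each stratum of each candidate, let $\hat a_k$ be the square root of the average of $\frac12(\hat g(x)-\hat g(x'))^2\,\mathbf 1[x,x'\in\mathcal S_k]$ over all pairs.
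> 3. Keep the candidate with the smallest $\sum_k\hat a_k$. Set $\lambda=\sqrt{\mathcal L/N_1}$, take probabilities $\pi_k\propto\hat a_k+\lambda$, and set $n_k=\lceil K\pi_k/\gamma\rceil$.
>
> *Stage 2: answer the query.*
>
> 4. Run TopUp with precision $\varepsilon$ and diameter bound 1 on independent windows of length $U=\gamma^{-2}$.

### 3.3 Group Bys and Complex Predicates

Suppose one oracle call identifies which of $d$ groups a record belongs to. A batch then gives an unbiased vector estimate of all normalized group counts or sums, and this vector lies in a set of diameter at most $\sqrt2$. Running TopUp on these vectors gives the exact joint error law $\varepsilon\xi$ from shared samples, for any fixed allocation. For per-group averages, independent runs of KELP give independent errors with known laws.

A Boolean combination of predicates can be treated as one predicate, with one evaluation of the whole expression counted as a call. Each way of combining the proxies is then one more candidate stratification.

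## 4 Theoretical Analysis

We first prove lower bounds on the cost of a known error law. We then state our guarantees and prove them, first for TopUp and then for KELP.

### 4.1 Notation and Preliminaries

**Notation.** We write $C$ for constants that depend only on $d$. For KELP, $d=1$ and they are absolute. The symbol $\nabla^k$ denotes the tensor of $k$th derivatives in $x$, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

**Sample covariance.** The unbiased sample covariance $\hat\Sigma_n$ is a U-statistic with kernel $\frac12(Z-Z')(Z-Z')^\top$. The variance of a U-statistic of order two is at most $2/n$ times the variance of its kernel [4]. Summing over entries gives

$$\mathbb E\|\hat\Sigma_n-\Sigma\|^2\le\frac{\mathbb E|Z-Z'|^4}{2n}\le\frac{dR^2\sigma^2}{n}.\tag{2}$$

**Change of measure.** Suppose a sequential algorithm makes $T_k$ independent draws from a distribution $P_k$ for each $k$, with finite expectation, and outputs $Y$. Wald's identity and data processing give the standard inequality (see [5])

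$$\mathrm{KL}\big(\mathrm{law}_P(Y)\,\|\,\mathrm{law}_{P'}(Y)\big)\le\sum_k\mathbb E_P[T_k]\,\mathrm{KL}(P_k\|P'_k).\tag{3}$$

### 4.2 The Cost of a Known Error Law

For the lower bounds, we fix one stratification and use the large-dataset model. An *instance* gives each stratum an arbitrary distribution $P_k$ of $(O,f)$, with $p>0$. A call returns an independent draw from a stratum of the algorithm's choice. Our upper bounds hold in this model as well as on finite datasets.

**Proposition 1.** *Consider any sequential algorithm, and let $T$ be its number of calls.*

*(a) If $Y-\mu$ has the same law on all instances, with variance $V_0\in(0,\infty)$, then $\mathbb ET\ge\sigma_*^2/V_0$ on every instance.*

*(b) Let $\varepsilon\le1/24$ and $0\le\delta\le1/100$. If the law of $Y-\mu$ is within total variation distance $\delta$ of $N(0,\varepsilon^2)$ on all instances, then on every instance*

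$$\mathbb ET\ge\frac1{32p\varepsilon}\min\Big\{\sqrt{2\ln(1/\delta)},\ \frac1{8\varepsilon}\Big\}.$$

*Both statements remain true if only instances with $p=1$ are considered.*

*Proof.* We may assume $\mathbb ET<\infty$. Both perturbations below preserve the property $p=1$.

(a) Let $g=O(f-\mu)$. In each stratum with $\tau_k>0$, multiply $P_k$ by $1+\theta(g-\mathbb E_kg)/\tau_k$, for small $\theta$. Each divergence on the right of (3) is at most $\theta^2/2+O(|\theta|^3)$, and $\mu$ moves by $a=\theta\sigma_*+O(\theta^2)$.

Let $W$ have the common error law, let $\phi(x)=m\tanh(x/m)$, and let $c=1/V_0$. The variational formula for relative entropy gives

$$
\begin{aligned}
\mathrm{KL}(W\|W+a)&\ge-ca\,\mathbb E\phi(W)-\ln\mathbb Ee^{-ca\phi(W+a)}\\
&=a^2\Big(c\,\mathbb E\phi'(W)-\tfrac12c^2\operatorname{Var}\phi(W)\Big)+O(|a|^3).
\end{aligned}
$$

The bracket tends to $1/(2V_0)$ as $m\to\infty$. Apply (3), let $\theta\to0$, and then let $m\to\infty$.

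(b) Let $a\ge3$ be the minimum in the statement. Choose $y\in\{0,1\}$ with $|y-\mu|\ge1/2$. Form $P'_k$ by adding an atom of mass $px$ at $(O,f)=(1,y)$ to $P_k$ and renormalizing. Then $\mathrm{KL}(P_k\|P'_k)\le px$ and $\mu'=(\mu+xy)/(1+x)$. Since $4a\varepsilon\le1/2$, some $x\le8a\varepsilon$ gives $|\mu'-\mu|=2a\varepsilon$.

Consider the event that $Y$ is closer to $\mu$ than to $\mu'$. Its probability is at least $0.98$ under $P$. Under $P'$ it is at most $\frac12e^{-a^2/2}+\delta\le\frac32e^{-a^2/2}$. The left side of (3) is therefore at least $0.98(a^2/2-\ln\frac32)-\ln2\ge a^2/4$. The right side is at most $8pa\varepsilon\,\mathbb ET$. ∎

Part (a) is a form of Wolfowitz's sequential information inequality [6]. Part (b) explains the logistic term in $\xi$: exactly normal errors cost $\Omega(1/(p\varepsilon^2))$ calls, however good the proxy is.

### 4.3 Guarantees for TopUp and KELP

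**Theorem 1.** *Let $0<\varepsilon\le R$ and $0<\delta\le1$. For i.i.d. samples from any distribution on $\mathbb R^d$ whose support has diameter at most $R$, the output of TopUp has exactly the law of $\mu+\varepsilon\xi$. The expected number of samples is at most*

$$\frac{\|\Sigma\|}{\varepsilon^2}+C\,\frac{R}{\varepsilon}\sqrt{\ln(e/\delta)},$$

*where $C$ depends only on $d$.*

**Theorem 2.** *Let $\varepsilon,\delta,\gamma\in(0,1]$. Consider any dataset with $f\in[0,1]$ and $p>0$, and any $M$ stratifications with at most $K$ strata each. The output of KELP has exactly the law of $\mu+\varepsilon\xi$. The expected number of oracle calls is at most*

$$(1+C\gamma)\frac{\sigma_*^2}{\varepsilon^2}+\frac{CK}{\gamma^3}\cdot\frac{\sqrt{\ln(eMK/\delta)}}{p\,\varepsilon},$$

*where $C$ is an absolute constant.*

For $d=1$, Proposition 1 with $K=p=1$ matches both terms of Theorem 1. It matches the first up to the factor $1+\pi^2\delta/3$. It matches the second up to a constant when $\varepsilon\le R/24$, $\delta\le1/100$, and $\ln(1/\delta)\le R^2/\varepsilon^2$.

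For a fixed instance with $\sigma_*>0$, take $\gamma=\varepsilon^{1/4}$ and $\delta=\varepsilon$ in Theorem 2. The cost is then $(1+o(1))\sigma_*^2/\varepsilon^2$ as $\varepsilon\to0$. For a single stratification this matches Proposition 1(a), including the constant.

### 4.4 Understanding TopUp

#### 4.4.1 Proof Sketch and Challenges

Deleting a random sample point moves the sample mean by a centered vector. The covariance of that vector equals the average increase in $V$, and so the average decrease in the added noise. By the heat equation, the two changes cancel to second order. The terms of (1) that contain $\beta_n$ pay for the remainder, and the term that contains $\rho$ handles samples whose variance is still too large.

**Tails.** The inequality $J_n\le L_n$ must hold at every output $y$. Far in the tails of a normal density, even a tiny shift causes a large relative change. The logistic component limits this change.

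**Little room for noise.** To reach the coefficient one, TopUp must stop when $t$ is close to zero, where $h$ is least smooth. The withheld probability grows like $t^{-3/4}$. This is enough to pay for the remainder, and it is integrable, so it adds only $O(\Lambda R)$ to the cost.

We now give the full proof, with $\varepsilon=1$ and $R\ge1$.

#### 4.4.2 Smoothness of the Noise

**Lemma 1.** *Let $0\prec S\preceq I$ have smallest eigenvalue $s$. Evaluate $h$ and its derivatives at $(S,x)$, and set*

$$\kappa=\Lambda s^{-3/4},\qquad Q=\operatorname{tr}\nabla^2h+2dh/s .$$

*Then $0<Q\le C\kappa^2h$ and $\|\nabla^2h\|\le C\kappa^2h$. Suppose that $|u|\le1/\kappa$, and that $\Gamma$ is symmetric with $\|\Gamma\|\le1/(2\kappa^2)$ and $S+\Gamma\preceq I$. Then $h^+=h(S+\Gamma,x+u)$ satisfies*

$$|h^+-h|\le Ch\,(\kappa|u|+\kappa^2\|\Gamma\|),\tag{4}$$

$$\Big|h^+-h-u\cdot\nabla h-\tfrac12\langle uu^\top+\Gamma,\nabla^2h\rangle\Big|\le CQ\,\big(\kappa|u|^3+\kappa|u|\|\Gamma\|+\kappa^2\|\Gamma\|^2\big).\tag{5}$$

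*Proof.* Write $h=(1-\delta)\varphi+\delta g$, where $\varphi$ and $g$ are the densities of $S^{1/2}G$ and $S^{1/2}G+H$.

The logistic density $\ell$ satisfies $\ell(x)\ge e^{-|x|}/4$. Each ratio $\ell^{(k)}/\ell$ is a polynomial in $\tanh(x/2)$, and $\ell''/\ell\ge-1/2$. Taking products and convolving gives

$$g(x)\ge C^{-1}e^{-\sqrt d|x|},\qquad \|\nabla^kg\|\le Cg\quad(k\le4),\qquad \operatorname{tr}\nabla^2g\ge-dg .$$

Put $q=|S^{-1}x|$. Then $\operatorname{tr}\nabla^2\varphi\ge(q^2-d/s)\varphi$, so

$$Q\ge(1-\delta)(q^2+1/s)\varphi+\delta g/s\ge h/s.\tag{6}$$

We claim that

$$\|\nabla^kh\|\le C\kappa^kh\quad(k\le4),\qquad \|\nabla^kh\|\le C\kappa^{k-2}Q\quad(2\le k\le4).\tag{7}$$

The term $\delta g$ obeys both bounds, since $\kappa\ge1$ and $\delta g\le h\le Q$. For the normal term, we have $\|\nabla^k\varphi\|\le C(q+s^{-1/2})^k\varphi$. Let $z=(x^\top S^{-1}x)^{1/2}$, so that $q\le z/\sqrt s$ and $|x|\le z$.

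If $z\le2\Lambda s^{-1/4}$, then $q+s^{-1/2}\le3\kappa$, and (7) follows using (6). Otherwise $z^2/4\ge\Lambda^2s^{-1/2}\ge\Lambda^2+s^{-1/2}-1$. In that case

$$\|\nabla^k\varphi\|\le Cs^{-2-d/2}(1+z)^4e^{-z^2/2}\le Cs^{-2-d/2}e^{-z^2/4}e^{-\sqrt dz}\le C\delta g ,$$

which again gives (7). Since $1/s\le\kappa^2$, the first two assertions of the lemma follow.

The derivative of $h$ in the matrix direction $\Gamma$ is $\frac12\langle\Gamma,\nabla^2h\rangle$, and $s$ is 1-Lipschitz in $S$. By (6) and (7), $\ln h$ and $\ln Q$ therefore change at rate at most $C\kappa$ in $x$ and at most $C\kappa^2$ in $S$.

Since $\|\Gamma\|\le s/2$, the value of $\kappa$ changes by a bounded factor over the points $(S+\theta\Gamma,x+\theta'u)$ with $\theta,\theta'\in[0,1]$. Hence so do $h$ and $Q$, and (4) follows.

For (5), a Taylor expansion in $x$ to second order has remainder at most $C\kappa Q|u|^3$. The remaining change is

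$$h^+-h(S,x+u)=\tfrac12\int_0^1\langle\Gamma,\nabla^2h(S+\theta\Gamma,x+u)\rangle\,d\theta .$$

By (7), the Hessian in this integral is within $CQ(\kappa|u|+\kappa^2\|\Gamma\|)$ of $\nabla^2h(S,x)$. ∎

#### 4.4.3 The Leave-One-Out Inequality

**Lemma 2.** *If $D$ is large enough in terms of $d$, then $J_n(y)\le L_n(y)$ for every $n\ge n_0$, every $y$, and every sample of diameter at most $R$.*

*Proof.* Assume $n>n_0$. Constants $C$ in this proof do not depend on $D$. A subscript $i$ marks a quantity computed from the sample without $Z_i$, and $\operatorname{avg}$ is the average over $i$.

**Changes in the mean and variance.** Let $u_i=(Z_i-\bar Z)/(n-1)$, $b=R/n$, and $\nu=\operatorname{avg}|u_i|^2$. Then $|u_i|\le b$, and deleting $Z_i$ changes the mean to $\bar Z-u_i$. Direct calculation gives $V_i=\frac n{n-2}(V-u_iu_i^\top)$, and

$$\operatorname{avg}u_i=0,\qquad \operatorname{avg}u_iu_i^\top=\operatorname{avg}(V_i-V)=\frac V{n-1}.\tag{8}$$

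Put $\zeta_i=v_i-v$ and $\eta_i=3\nu+2|u_i|^2$. Since $n\ge4$,

$$|\zeta_i|\le\|V_i-V\|\le\eta_i\le5b^2,\qquad \operatorname{avg}\eta_i=5\nu,\qquad \operatorname{avg}\zeta_i\ge\frac v{n-1}\ge\frac\nu d .$$

The last bound uses (8) and convexity of the norm.

Write $\beta=\beta_n$ and $\omega=\beta t^{-3/4}$. Evaluate $h$, $Q$, $s$, and $\kappa$ at $(S,y-\bar Z)$. From $\Lambda b\le s_0/D^2$ and $s\ge t/2$ we get

$$\beta\le s_0/D,\qquad \omega\le1/D,\qquad \kappa b\le2\omega/D .$$

**Changes in the density.** Let $\psi=1-t^{1/4}$. Then $\Gamma_i=S_i-S$ equals $-(\tilde V_i-\tilde V)-\theta_iI$, where

$$\theta_i=\beta(\psi_i-\psi)+\frac{\beta\psi_i}{n-1}.$$

The first term is at most $\beta s_0^{-3/4}\eta_i\le\eta_i$ in absolute value. The second lies in $[0,2\beta\nu]$, because $\psi_i\le v_i\le2v\le2(n-1)\nu$. The map $V\mapsto\tilde V$ is radial projection onto a norm ball, so it is 2-Lipschitz. Hence $\|\Gamma_i\|\le4\eta_i$.

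For large $D$, Lemma 1 applies to $h_i=h(S_i,y-\bar Z+u_i)$. It gives $|h_i-h|\le C\kappa bh$ and, with (8),

$$\operatorname{avg}h_i\le h+\tfrac12\Big\langle\frac V{n-1}+\operatorname{avg}\Gamma_i,\ \nabla^2h\Big\rangle+C\kappa b\nu Q.\tag{9}$$

**Changes in the mass.** In each case below we find numbers $c_i\le A_i-A$ and $\alpha>0$ with

$$|c_i|\le\alpha\eta_i,\qquad \bar c:=\operatorname{avg}c_i\ge\frac{\alpha\nu}{4d},\qquad \alpha b^2\le C/D .$$

Using $e^{-c}\le1-c+c^2$ for $|c|\le1$, we then obtain, for large $D$,

$$
\begin{aligned}
e^AJ_n(y)\le\operatorname{avg}e^{-c_i}h_i
&\le\operatorname{avg}h_i-\bar ch+C\alpha\nu h\,(\kappa b+\alpha b^2)\\
&\le\operatorname{avg}h_i-\tfrac12\bar ch.
\end{aligned}\tag{10}
$$

It remains to show that the last expression is at most $h$.

**Case 1: $v\le1-2s_0$.** Here $|\zeta_i|\le s_0\le t/2$, so $\tilde V=V$ and $\tilde V_i=V_i$. As a function of $v$, $\psi=1-(1-v)^{1/4}$ is convex. Its derivative is $\frac14t^{-3/4}$ at $v$, and at most $\frac12t^{-3/4}$ between $v$ and $v_i$. Therefore $\bar\theta=\operatorname{avg}\theta_i$ satisfies

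$$\frac{\omega\nu}{4d}\le\bar\theta\le5\omega\nu .$$

By (8), the matrix paired with $\nabla^2h$ in (9) is $-\bar\theta I$. Since $\operatorname{tr}\nabla^2h=Q-2dh/s$,

$$\operatorname{avg}h_i\le h+\Big(C\kappa b\nu-\frac{\bar\theta}2\Big)Q+\frac{d\bar\theta}{s}h\le h+\frac{10d\,\omega\nu}{t}h .$$

The coefficient of $Q$ is nonpositive for large $D$ because $\kappa b\le2\omega/D$.

Take $\alpha=24d^2\omega/t$ and $c_i=\alpha\zeta_i$. The second term of $A$ vanishes, $\beta_{n-1}\ge\beta$, and $(1-v)^{-3/4}$ is convex. Together these give $c_i\le A_i-A$. Moreover, $\alpha b^2\le C/D$ and $\bar c\ge\alpha\nu/d$. Thus $\frac12\bar c\ge12d\omega\nu/t$, and (10) is at most $h$.

**Case 2: $v>1-2s_0$.** Since $\kappa^2\le4\rho/D$, inequality (9) and Lemma 1 give

$$\operatorname{avg}h_i\le h+C\kappa^2\nu h\le h+C\rho\nu h/D .$$

For fixed $\beta$, the first term of $A$ is Lipschitz in $v$ with constant $24d^2\beta s_0^{-7/4}\le24d^2\rho/D^2$. Replacing $\beta$ by $\beta_{n-1}$ only increases this term. The second term changes by at least $\rho\zeta_i$. We can therefore take

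$$c_i=\rho\zeta_i-24d^2\rho\eta_i/D^2,\qquad \alpha=2\rho .$$

For large $D$ we have $|c_i|\le\alpha\eta_i$, $\bar c\ge\rho\nu/(2d)$, and $\alpha b^2\le2/D^3$. Then (10) is at most $h+\rho\nu h\,(C/D-1/(4d))\le h$. ∎

#### 4.4.4 Proof of Theorem 1

Fix $D$ as in Lemma 2, and absorb it into $C$ from now on. Condition on $n_0$, and let $T$ be the index at which TopUp stops.

**The law of the answer.** Let $\mathcal M_n$ be the multiset $\{Z_1,\ldots,Z_n\}$. We claim that, given $\mathcal M_n$, the output has sub-probability density $L_n$ on the event $\{T\le n\}$. This holds for $n=n_0$.

For $n>n_0$, given $\mathcal M_n$, the point $Z_n$ is a uniformly random element of $\mathcal M_n$. Also, $Z_n$ is independent of the first $n-1$ steps. By induction, the conditional density of the output on $\{T\le n-1\}$ is therefore $J_n$. Step $n$ is reached with conditional probability $1-|J_n|$, and its rule depends only on $\mathcal M_n$. By Lemma 2 it contributes exactly $L_n-J_n$, which proves the claim.

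As $n\to\infty$, we have $v\le R^2/(n-1)\to0$. Hence $S\to I$ and $A\to0$, while $\bar Z\to\mu$ almost surely. The functions $L_n$ are uniformly bounded, so $\mathbb EL_n(y)\to h(I,y-\mu)$. The limit is the density of $\mu+\xi$. Thus $T$ is finite almost surely, and the output has this density for every value of $n_0$.

**The cost given $n_0$.** The claim gives $\Pr(T>n)=\mathbb E[1-e^{-A}]$. Let

$$n_1=\max\{n_0,\ \lceil\sigma^2(1+8s_0)+R\rceil\},\qquad m_n=1-\sigma^2/n .$$

For $n\ge n_1$ we have $m_n\ge4s_0$. By (2), the event $\|\hat\Sigma_n-\Sigma\|\le(n-\sigma^2)/2$ fails with probability at most $4dR^2/(n-\sigma^2)^2$. These probabilities sum to at most $8dR$ over $n\ge n_1$.

On that event, $1-v\ge m_n/2\ge2s_0$. The second term of $A$ then vanishes, and $A\le C\beta_nm_n^{-3/4}v$. Also $\mathbb Ev\le d\sigma^2/n$. The total contribution of these terms is at most

$$C\Lambda R\sum_{n\ge n_1}\frac{\sigma^2}{n^2}\Big(1-\frac{\sigma^2}n\Big)^{-3/4}\le C\Lambda R\int_0^1m^{-3/4}\,dm\le C\Lambda R .$$

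The integral comparison uses $n_1\ge\sigma^2+1$ and the fact that the summand is nonincreasing. Therefore

$$\mathbb E[T\mid n_0]\le n_1+C\Lambda R\le\sigma^2+(n_0-\sigma^2)_++C\Lambda R\,(1+\sigma^2/n_0).\tag{11}$$

**The choice of $n_0$.** If $\sigma=0$, then $n_0\le C\Lambda R$ and we are done. Otherwise, (2) gives $\mathbb E(\hat\sigma^2-\sigma^2)^2\le dR\sigma^2$. Since $(\hat\sigma^2-2\sigma^2)_+\le(\hat\sigma^2-\sigma^2)^2/\sigma^2$, we get $\mathbb E(n_0-\sigma^2)_+\le C\Lambda R$.

Chebyshev's inequality gives $\Pr(\hat\sigma^2<\sigma^2/2)\le4dR/\sigma^2$. Since $n_0\ge R$ always, $\mathbb E[\sigma^2/n_0]\le4+4d$. Substituting these bounds in (11) and adding the $\lceil R\rceil+1$ discarded samples gives $\sigma^2+C\Lambda R$. Undoing the scaling proves the theorem. ∎

### 4.5 Analyzing KELP

We first show that a window is unbiased and loses little efficiency. We then show that Stage 1 finds a nearly optimal design. Write $a_k=w_k\tau_k$.

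**Lemma 3.** *A window uses $(U+1)/p$ batches in expectation. Its output satisfies $Z\in[0,1]$, $\mathbb EZ=\mu$, and*

$$\operatorname{Var}Z\le\frac{(\sqrt U+2)^2}{pU^2}\sum_k\frac{a_k^2}{n_k}.$$

*Proof.* For an ordinary batch, let $X=B(F-\mu)$. Then $\mathbb EB=p$, $\mathbb EX=0$, and $\mathbb EX^2=\sum_ka_k^2/n_k$. Batch 0 takes $1/p$ attempts in expectation, and its law has density $B/p$ relative to the law of an ordinary batch.

Let $\phi(z)=\mathbb Ee^{-zB}$ for $z>0$. The length $\eta B_0$ has Laplace transform $(1-\phi(z))/(pz)$. Imagine appending batches forever. The expected counting measure of the left endpoints of batches $1,2,\ldots$ has transform

$$\frac{1-\phi(z)}{pz}\sum_{j\ge0}\phi(z)^j=\frac1{pz},$$

so it is Lebesgue measure divided by $p$. In particular, the number $N_U$ of fresh batches used has mean $U/p$.

It also follows that the batch covering any fixed $u\ge0$ has relative density

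$$\frac{(B-u)_+}p+\frac{\min(B,u)}p=\frac Bp ,$$

where the first term comes from batch 0. Its expected value is $\mathbb E[BF]/p=\mu$. Hence $\mathbb EZ=\mu$.

Let $X_*$ belong to the batch that covers $U$. For some $\eta'\in[0,1]$,

$$U(Z-\mu)=\sum_{j=1}^{N_U}X_j+\eta X_0-\eta'X_* .$$

Whether batch $j$ is used is decided before it is drawn. By Wald's second identity, the sum has second moment $U\,\mathbb EX^2/p$. Each of $X_0$ and $X_*$ has second moment $\mathbb E[BX^2]/p\le\mathbb EX^2/p$. The triangle inequality in $L^2$ finishes the proof. ∎

**Lemma 4.** *For the stratification and allocation chosen in Stage 1, let $\Pi=\sum_ka_k^2/\pi_k$. Then*

$$\mathbb E\Pi\le(1+\gamma)p^2\sigma_*^2+\frac{CK^2\mathcal Lp}{\gamma r}.$$

*Proof.* Let $\Xi$ be the maximum of $|\hat a_k-a_k|/\lambda$ over all strata of all candidates. We first bound its moments.

Given $N_1$ and $\hat\mu$, each $\hat a_k^2$ is an average of $N_1$ independent variables in $[0,1]$. Their mean is $(a'_k)^2$, where $a'_k$ is $w_k$ times the standard deviation of $\hat g$ in stratum $k$. By the triangle inequality,

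$$|a'_k-a_k|\le|\hat\mu-\mu|\,w_k\sqrt{p_k}\le|\hat\mu-\mu|\sqrt p .$$

The binary relative entropy of $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. The Chernoff bound and a union bound therefore give, for $u\ge1$,

$$\Pr\big(\max|\hat a_k-a'_k|>u\lambda\ \big|\ N_1,\hat\mu\big)\le2MKe^{-u^2\mathcal L}\le2e^{-u^2}.$$

The estimate $\hat\mu$ is independent of $N_1$, and $\mathbb E|\hat\mu-\mu|^4\le C/r^2$. Thus $\mathbb E[(1+\Xi)^4\mid N_1]\le C(1+p^2N_1^2/r^2)$. The negative binomial variable $N_1$ satisfies $\mathbb EN_1=r/p$ and $\mathbb E[1/(N_1-1)]=p/(r-1)$, with $r\ge2$. Hence

$$\mathbb E[(1+\Xi)^4\lambda^2]\le C\mathcal Lp/r.\tag{12}$$

For the chosen candidate, put $\tilde a_k=\hat a_k+\lambda$, $a=\sum_ka_k$, and $\tilde a=\sum_k\tilde a_k$. Then

$$\frac{a_k^2}{\tilde a_k}=2a_k-\tilde a_k+\frac{(a_k-\tilde a_k)^2}{\tilde a_k}\le2a_k-\tilde a_k+(1+\Xi)^2\lambda .$$

Summing over $k$ and using the inequality of arithmetic and geometric means,

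$$\Pi\le\tilde a\big(2a+K(1+\Xi)^2\lambda-\tilde a\big)\le\big(a+\tfrac12K(1+\Xi)^2\lambda\big)^2 .$$

The selection rule ensures $a\le p\sigma_*+2K\Xi\lambda$. Therefore $\sqrt\Pi\le p\sigma_*+K(1+\Xi)^2\lambda$. Now use $(x+y)^2\le(1+\gamma)x^2+(1+1/\gamma)y^2$ and (12). ∎

*Proof of Theorem 2.* Condition on Stage 1. By Lemma 3, the windows are i.i.d., lie in $[0,1]$, and have mean $\mu$. Theorem 1 gives the law of the answer, whatever Stage 1 returned.

A batch uses at most $(1+\gamma)K/\gamma$ calls, and $\sum_ka_k^2/n_k\le\gamma\Pi/K$. Let $c$ be the expected number of calls per window. Lemma 3 with $U=\gamma^{-2}$ gives

$$c\le\frac{4K}{\gamma^3p},\qquad c\operatorname{Var}Z\le(1+\gamma)(1+\gamma^2)(1+2\gamma)^2\frac{\Pi}{p^2}.$$

By Wald's identity and Theorem 1, the conditional expected cost of Stage 2 is at most

$$(1+C\gamma)\frac{\Pi}{p^2\varepsilon^2}+\frac{CK\Lambda}{\gamma^3p\varepsilon}.$$

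Stage 1 costs $3r/p$ in expectation. Apply Lemma 4 with $r=\lceil2K\sqrt{\mathcal L}/\varepsilon\rceil$, and note that $\Lambda^2$ and $\mathcal L$ are both at most $\ln(eMK/\delta)$. ∎

### 4.6 Discussion

Our guarantee concerns the law of the answer over all runs. It does not hold conditionally on the number of calls.

That number is random, and a fixed error law is incompatible with a hard budget. With at most $N$ independent Bernoulli$(\mu)$ draws, $\mathbb Ee^{i\theta Y}$ is a polynomial in $\mu$. A fixed error law would make it a nonzero multiple of $e^{i\theta\mu}$ for small $\theta\ne0$. Some restriction on the tails of the statistic is also unavoidable [7].

We have not optimized the constants or evaluated the algorithms experimentally. We do not claim that the dependence on $d$, $K$, $M$, or $\gamma$ is optimal.

## 5 Related Work

**Proxies and optimal allocation.** The query model and the use of a pilot to choose a proxy and an allocation come from ABae [1]. Adaptive stratified sampling approaches the variance of Neyman allocation [8, 9]. Prediction-powered and active inference use model predictions to shorten CIs [10, 11]. These works give risk bounds, limit theorems, or conservative coverage. They do not fix the error distribution.

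**Sequential estimation.** Chow and Robbins [12] reach the normal-theory sample size with coverage that is correct asymptotically. For bounded data, Dagum et al. [13] give finite-sample relative-error guarantees at a cost that is optimal up to a constant factor. Romano and Wolf [14] and Austern and Mackey [15] give conservative CIs of asymptotically optimal width.

**Known error laws.** The closest guarantees to ours are Stein's [2], which requires normal data, and Huber's [3]. Huber's method extends to $[0,1]$-valued data by rounding each value to a coin flip, which discards the benefit of a small variance. To our knowledge, Theorem 1 is the first result with an exactly known error law for all bounded distributions and a cost that adapts to the variance.

**Exact simulation.** Bernoulli factories turn a coin of unknown bias into a coin whose bias is a given function of it [16]. Our stopping rule follows the consistent-envelope method of Nacu and Peres [17], which Łatuszyński et al. [18] recast through reverse-time martingales. Holtz et al. [19] use bias-corrected envelopes to speed up factories for smooth functions. The new ingredient here is the envelope (1), which covers all bounded distributions at once and attains the information bound to first order. Related work converts one statistical experiment into another, through sample amplification [20] or sequential sampling [21].

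**Unbiased ratios.** Size-biased selection as a way to remove ratio bias goes back to Lahiri [22]. Our windows combine this idea with the classical construction of a stationary renewal process [23].

## 6 Conclusion

For bounded statistics, an approximate answer can be made to equal the true answer plus noise from a known, nearly normal distribution. For a plain mean, the expected cost is the normal-theory sample size plus a lower-order term. For aggregation with expensive predicates, KELP gives the same guarantee while matching, to first order, optimal stratified sampling with the best candidate proxy. The proxy then affects the number of oracle calls and has no effect on the distribution of the answer.
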